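\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\medskip\noindent\textit{Step #1: #2.}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A short proof of uniform propagation of chaos]{A short proof of uniform-in-time propagation of chaos for the consensus-based minimax algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

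\begin{abstract}
Bayraktar, Ding, Ekren and Zhou showed that the consensus-based minimax algorithm with $N_1$ and $N_2$ particles stays within mean-square distance $O(N_1^{-1}+N_2^{-1})$ of its mean-field limit at all times.
We give a short, self-contained proof, under a weaker restriction on the noise and with explicit dimension-free constants.
It uses neither decay estimates for the interacting system nor pathwise concentration inequalities.
The only decay required is that of the ordinary variance of the mean-field law.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In the \emph{minimax problem}
\[
 \min_{x\in\R^{d_1}}\max_{y\in\R^{d_2}}\cE(x,y),
\]
one player chooses $x$ to lower a cost $\cE$ and an opponent chooses $y$ to raise it.
Gradient methods may fail to find a saddle point when $\cE$ is not convex-concave.
Huang, Qiu and Riedl~\cite{HQR} introduced a derivative-free alternative, modeled on consensus-based optimization (CBO)~\cite{PTTM,CCTT}, in which each player runs a population of particles.

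We consider the version with cutoff functions $\phi_1,\phi_2$ studied in~\cite{BDEZ}.
The particles $X^1,\dots,X^{N_1}$ in $\R^{d_1}$ and $Y^1,\dots,Y^{N_2}$ in $\R^{d_2}$ solve
\begin{equation}\label{eq:alg}
\begin{aligned}
 dX^k_t&=-\lambda_1(X^k_t-m^X_t)\,dt+\sigma_1\phi_1(X^k_t)\diag(X^k_t-m^X_t)\,dW^{X,k}_t,\\
 dY^k_t&=-\lambda_2(Y^k_t-m^Y_t)\,dt+\sigma_2\phi_2(Y^k_t)\diag(Y^k_t-m^Y_t)\,dW^{Y,k}_t,
\end{aligned}
\end{equation}
with $\lambda_i,\sigma_i>0$ and independent standard Brownian motions.
We write $\av{\cdot}$ for the average over the labels of a population, so that $\av{f(X_t)}=N_1^{-1}\sum_k f(X^k_t)$.
For parameters $\alpha,\beta\ge0$, the consensus points are
\begin{equation}\label{eq:cons}
 m^X_t=\frac{\av{X_t\,e^{-\alpha\cE(X_t,\av{Y_t})}}}{\av{e^{-\alpha\cE(X_t,\av{Y_t})}}},
 \qquad
 m^Y_t=\frac{\av{Y_t\,e^{\beta\cE(\av{X_t},Y_t)}}}{\av{e^{\beta\cE(\av{X_t},Y_t)}}}.
\end{equation}

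\subsection{Main problem and contributions}

The mean-field limit replaces averages by expectations.
Its \emph{copies} $\bar X^k,\bar Y^k$ have i.i.d.\ initial data within each population.
They solve~\eqref{eq:alg}, with the same Brownian motions, but with the deterministic consensus points
\begin{equation}\label{eq:mf}
 \bar m^X_t=\frac{\E[\bar X^1_t\,e^{-\alpha\cE(\bar X^1_t,\E\bar Y^1_t)}]}{\E[e^{-\alpha\cE(\bar X^1_t,\E\bar Y^1_t)}]},
 \qquad
 \bar m^Y_t=\frac{\E[\bar Y^1_t\,e^{\beta\cE(\E\bar X^1_t,\bar Y^1_t)}]}{\E[e^{\beta\cE(\E\bar X^1_t,\bar Y^1_t)}]}.
\end{equation}
The coupling error is
\[
 \cD_t=\cD^X_t+\cD^Y_t,\qquad \cD^X_t=\av{|X_t-\bar X_t|^2},\qquad \cD^Y_t=\av{|Y_t-\bar Y_t|^2}.
\]
Bayraktar, Ding, Ekren and Zhou~\cite[Theorem 2.5]{BDEZ} proved that, when the drift dominates the noise,
\begin{equation}\label{eq:goal}
 \sup_{t\ge0}\E\cD_t\le C\,\big(\E\cD_0+N_1^{-1}+N_2^{-1}\big).
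\end{equation}

Theirs is the only earlier proof of~\eqref{eq:goal} that we know.
It follows the method of Gerber, Hoffmann, Kim and Vaes~\cite{GHKV} for CBO, which has also been adapted to regularized weights~\cite{CLS} and to kinetic CBO~\cite{HHK}.
Related results are the weak error bound of~\cite{BEZ} and the mean-field estimate of~\cite{HW} for another min-max scheme.
The method rests on a stability estimate for the weighted mean, in which $\cD_t$ is multiplied by the empirical variances of both coupled systems.
To control this product, \cite{BDEZ} proves decay of centered moments up to order eight.
It then derives concentration inequalities on the whole time axis for both systems, using the Burkholder--Davis--Gundy and Marcinkiewicz--Zygmund inequalities, and splits the expectation over good and bad events.

We replace these steps by three observations.
\begin{enumerate}
\item If $m^X_t-\bar m^X_t$ is expanded around $\bar m^X_t$, keeping the weights of the interacting system, then only the spread of the \emph{independent} copies multiplies the error.
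\item That spread is an i.i.d.\ average. Young's inequality, at a single time, separates it from any bounded random variable at a cost $O(N_1^{-1})$.
\item The expansion leaves one term with no decaying factor, but this term sees only the centered error, which the drift damps. We absorb it by giving the centered error an exponentially growing weight.
\end{enumerate}

Several ingredients are borrowed.
The coupling is classical~\cite{Szn}, and the decay of the mean-field variance goes back to~\cite{CCTT,HQR}.
Separating the mean error from the centered error, and closing with a Gr\"onwall inequality with integrable coefficient, come from~\cite{GHKV}, which builds on Malrieu's work (see~\cite{Mal}).
We split the cutoff term as in~\cite[Section 3.2, Step 3]{BDEZ}.
Centering a ratio at its limit is standard in importance sampling, and \cite{BDEZ} does so for the copies.
Stability estimates needing a moment bound on only one of two measures are used on finite horizons in~\cite{GHV}.
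Finally, (3) is related to the uniform stability estimates for the Cucker--Smale model~\cite{HKZ,GV}, and to the energy of~\cite{HHK}, which weights mean and centered errors differently.

\subsection{Organization of this paper}

Section~\ref{s:main} states the theorem and compares it with that of~\cite{BDEZ}.
Section~\ref{s:strategy} deduces it from three lemmata.
Section~\ref{s:aux} proves the lemmata and well-posedness, and ends with an example concerning the constants.

\section{Main results}\label{s:main}

\subsection{Notation and setting}

Fix $R>0$, and let $B_i\subset\R^{d_i}$ be the closed ball of radius $R$ about the origin.
For a random vector $\xi$ we write $\Var\xi=\E|\xi-\E\xi|^2$.

\begin{condition}\label{cd:cut}
Each $\phi_i:\R^{d_i}\to[0,1]$ is $\ell_i$-Lipschitz and vanishes outside $B_i$.
The initial data are independent of the Brownian motions, with $X^k_0,\bar X^k_0\in B_1$ and $Y^k_0,\bar Y^k_0\in B_2$.
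Each of the families $(\bar X^k_0)_k$ and $(\bar Y^k_0)_k$ is i.i.d.
\end{condition}

\begin{condition}\label{cd:obj}
The function $\cE$ is continuous, and on $B_1\times B_2$ it satisfies
\[
 |\cE(x,y)-\cE(x',y')|\le L\,(|x-x'|+|y-y'|).
\]
\end{condition}

Let $\omega\le 4LR$ be the oscillation of $\cE$ on $B_1\times B_2$, and put $K_1=e^{\alpha\omega}$ and $K_2=e^{\beta\omega}$.
The following routine fact is proved in Section~\ref{s:tech}.

\begin{proposition}\label{p:wp}
Under Conditions~\ref{cd:cut} and~\ref{cd:obj}, the particle system and the mean-field equations have unique strong solutions.
Almost surely, $X^k_t,\bar X^k_t\in B_1$ and $Y^k_t,\bar Y^k_t\in B_2$ for all $k$ and $t$.
Within each population the copies are i.i.d.
\end{proposition}

\subsection{Propagation of chaos}

A bar over a parameter denotes its maximum over $i=1,2$, and $\gamma=\alpha\vee\beta$. Set
\[
 \theta=\tfrac14\min_{i=1,2}\,(2\lambda_i-\sigma_i^2K_i),
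 \qquad
 C_*=2\bar\lambda+64\bar\lambda(\gamma LR)^2\bar K^3+6\bar\sigma^2\bar\ell^{\,2}R^2\bar K.
\]

\begin{theorem}\label{th:main}
Let Conditions~\ref{cd:cut} and~\ref{cd:obj} hold, and suppose that
\begin{equation}\label{eq:hyp}
 \lambda_i\ge6\sigma_i^2K_i\quad\text{and}\quad\lambda_i\ge3\sigma_i^2(1+4R^2\ell_i^2),\qquad i=1,2.
\end{equation}
Then, for all $t\ge0$ and $N_1,N_2\ge1$,
\[
 \E\cD_t\le\Big(\E\cD_0+4\bar K^3R^2\,(N_1^{-1}+N_2^{-1})\Big)\,e^{C_*/\theta}.
\]
In particular, $\sup_t\E\cD_t=O(N_1^{-1}+N_2^{-1})$ if each copy starts at the position of its particle.
\end{theorem}

The proof is in Section~\ref{s:proof}.
We first check that this contains~\cite[Theorem 2.5]{BDEZ}.
There $R=R_{\rm cut}$ and $\ell_i=\|\nabla\phi_i\|_\infty$, and \cite[Condition 2.2]{BDEZ} provides constants $L_\cE,C_\cE,C_{\overline\cE},C_{\underline\cE}$.
Item (1) of that condition gives our Condition~\ref{cd:obj} with $L=(1+4R)L_\cE$.
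Items (2)--(4), the last taken at $x=0$, $y=0$, $s=1$, give
\begin{equation}\label{eq:osc}
 \omega\le(C_{\overline\cE}+C_{\underline\cE})(1+R^2),\qquad \omega\le2C_\cE(1+R^2).
\end{equation}
With $H_1=e^{2\alpha C_\cE(1+2R^2)}$ and $H_2=e^{2\beta C_\cE(1+2R^2)}$, put
\begin{align*}
 \zeta&=\tfrac12\min_{i=1,2}\big(\lambda_i-7\sigma_i^2(1+H_i)\big),\\
 C_{\rm decay}&=2\bar\lambda+72(\bar\lambda+6\bar\sigma^2)\gamma^2L^2e^{8\gamma C_\cE(1+R^2)}(1+R^2)+6\bar\sigma^2(1+R^2)(1+\bar H)\bar\ell^{\,2}.
\end{align*}
These are the constants of~\cite{BDEZ}, apart from the factor $L^2$ discussed in Remark~\ref{r:print}.
The constant $C_{\rm error}$ of~\cite[(2.2c)]{BDEZ} is a sum of four nonnegative terms, of which the first is
\[
 (2\bar\lambda+6\bar\sigma^2)\,e^{2\gamma(C_{\overline\cE}+C_{\underline\cE})(1+R^2)}(1+\bar H)R^2.
\]

\begin{corollary}\label{c:bdez}
In the setting of~\cite{BDEZ}, suppose that $\zeta>0$ and $\lambda_i\ge3\sigma_i^2(1+4R^2\ell_i^2)$ for $i=1,2$.
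Then, for all $t\ge0$ and $N_1,N_2\ge1$,
\[
 \E\cD_t\le\Big(\E\cD_0+C_{\rm error}\,\zeta^{-1}(N_1^{-1}+N_2^{-1})\Big)\,e^{C_{\rm decay}/\zeta}.
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:osc}, $K_i\le H_i$. Hence~\eqref{eq:hyp} holds and $\zeta\le\theta\le\bar\lambda/2$.
Also by~\eqref{eq:osc}, $C_*\le C_{\rm decay}$ term by term, and $C_{\rm error}\ge2\bar\lambda\bar K^3R^2\ge4\bar K^3R^2\zeta$.
\end{proof}

\begin{remark}\label{r:print}
The corollary corrects two omissions in the printed statement of~\cite[Theorem 2.5]{BDEZ}.
\begin{enumerate}
\item The hypothesis there reads $\lambda_1>15\sigma_1^2(1+e^{2\alpha(1+R^2)})$, and similarly for $\lambda_2$, with no $C_\cE$ in the exponent.
The conclusion presupposes $\zeta>0$, since otherwise the bound for $\cD_0=0$ is negative or undefined.
The first inequality in~\eqref{eq:hyp} follows from $\zeta>0$, and also from the printed hypothesis once $C_\cE$ is restored.
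\item The printed $C_{\rm decay}$ has $\gamma^2$ in place of $\gamma^2L^2$: a Lipschitz factor obtained in~\cite[Lemma 4.2]{BDEZ} is dropped when that lemma is applied.
For $L\le1$ the corollary gives the printed bound.
Section~\ref{s:example} shows that the printed bound can fail for large $L$.
\end{enumerate}
\end{remark}

\section{Strategy of the proof}\label{s:strategy}

Exchanging the players and replacing $\cE$ by $-\cE$ preserves all assumptions, so we work with the first population.
We assume the hypotheses of Theorem~\ref{th:main}, drop the index from $\lambda_1,\sigma_1,\phi_1,\ell_1,K_1,N_1$, write $m,\bar m$ for $m^X_t,\bar m^X_t$, and usually omit $t$.
Define
\[
 Z^k=X^k-\bar X^k,\qquad z=\av{Z},\qquad U=\av{|Z-z|^2},\qquad A^k=\bar X^k-\bar m,\qquad V=\av{|A|^2}.
\]
Thus $\cD^X=|z|^2+U$, the $A^k$ are i.i.d., and $|Z^k|,|A^k|\le2R$. Our functional is
\[
 F_X(t)=\E\big[\,|z|^2+e^{\theta t}U\,\big]+\frac{4K^3R^2}{N}.
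\]
With $F_Y$ defined likewise, we will show that
\begin{equation}\label{eq:diff}
 (F_X+F_Y)'\le C_*e^{-\theta t}(F_X+F_Y).
\end{equation}

\subsection{Estimates on variance and consensus}

Set
\[
 a=KR^2e^{-2\theta t},\qquad\chi=\frac{(K-1)^2}{4K}.
\]
Since $0\le K-1\le K\log K\le4K\alpha LR$, we have
\begin{equation}\label{eq:chi}
 1+\chi\le K,\qquad 4\chi\le K,\qquad 4\chi\le16K(\alpha LR)^2.
\end{equation}
The first lemma is our only source of decay.

\begin{lemma}\label{l:var}
For all $t\ge0$, $\ \E V=\E|A^1|^2\le KR^2e^{-4\theta t}$.
\end{lemma}

The second takes the place of the concentration inequalities. No independence between $Q$ and $V$ is assumed.

\begin{lemma}\label{l:prod}
If a random variable $Q$ satisfies $0\le Q\le q$ for a constant $q$, then
\[
 \E[VQ]\le a\,\big(2\,\E Q+q/N\big).
\]
\end{lemma}

The third compares the error in the consensus point with the mean error $z$.

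\begin{lemma}\label{l:cons}
Let $b=m-\bar m-z$. Then $|b|\le\sqrt{\chi U}+r$ for a random variable $r\ge0$ with
\[
 \E r^2\le4K^2a\Big(\frac1N+3\alpha^2L^2\Big(\E\cD+\frac{R^2}{N_2}\Big)\Big).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{th:main}}\label{s:proof}

All processes below are bounded and continuous.
Hence the stochastic integrals have mean zero, and the expectations we differentiate are $C^1$ in $t$.

\step{1}{Evolution of the error}
Since $X^k-m=(Z^k-z-b)+A^k$, subtracting the two equations gives
\[
 dZ^k=-\lambda(Z^k-z-b)\,dt+\sigma\diag(G^k)\,dW^{X,k},
\]
where
\[
 G^k=\phi(X^k)(Z^k-z-b)+\big(\phi(X^k)-\phi(\bar X^k)\big)A^k.
\]
Put $S=\sigma^2\av{|G|^2}$. It\^o's formula for $|z|^2$ and for $U=\av{|Z|^2}-|z|^2$ yields
\[
 \frac{d}{dt}\E|z|^2=\E\Big[2\lambda\,z\cdot b+\frac SN\Big],
 \qquad
 \frac{d}{dt}\E U=\E\Big[-2\lambda U+\Big(1-\frac1N\Big)S\Big].
\]
As $0<\theta\le\lambda/2$, it follows that
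\begin{equation}\label{eq:F}
 F_X'\le\E\Big[2\lambda\,z\cdot b+e^{\theta t}\big(S-\tfrac32\lambda U\big)\Big].
\end{equation}

\step{2}{Absorbing the centered error}
We have $|G^k|\le|Z^k-z-b|+2R\ell\,|Z^k-z|+\ell\,|z|\,|A^k|$ and $\av{|Z-z-b|^2}=U+|b|^2$. Therefore
\[
 S\le3\sigma^2(1+4R^2\ell^2)\,U+3\sigma^2|b|^2+3\sigma^2\ell^2V|z|^2.
\]
By Lemma~\ref{l:cons}, \eqref{eq:hyp} and~\eqref{eq:chi}, $3\sigma^2|b|^2\le6\sigma^2(\chi U+r^2)\le\frac14\lambda U+\lambda r^2$.
With the second inequality in~\eqref{eq:hyp}, this gives
\[
 S\le\tfrac54\lambda U+\lambda r^2+3\sigma^2\ell^2V|z|^2.
\]
Lemma~\ref{l:cons} and Young's inequality also give
\[
 2\lambda\,z\cdot b\le\lambda(1+4\chi)e^{-\theta t}|z|^2+e^{\theta t}\big(\tfrac14\lambda U+\lambda r^2\big).
\]
When these two bounds are inserted in~\eqref{eq:F}, the terms in $U$ cancel:
\begin{equation}\label{eq:F2}
 F_X'\le\lambda(1+4\chi)e^{-\theta t}\,\E|z|^2+e^{\theta t}\Big(2\lambda\,\E r^2+3\sigma^2\ell^2\,\E\big[V|z|^2\big]\Big).
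\end{equation}

\step{3}{Conclusion}
Lemma~\ref{l:prod} with $q=4R^2$ gives $\E[V|z|^2]\le2aF_X$.
In Lemma~\ref{l:cons} we use $\E\cD+R^2/N_2\le F_X+F_Y$.
Since $e^{2\theta t}a=KR^2$, inequality~\eqref{eq:F2} becomes
\begin{align*}
 e^{\theta t}F_X'
 &\le\lambda(1+4\chi)\,\E|z|^2+\frac{8\lambda K^3R^2}{N}+24\lambda(\alpha LR)^2K^3(F_X+F_Y)+6\sigma^2\ell^2R^2K\,F_X\\
 &\le\big(2\lambda+6\sigma^2\ell^2R^2K\big)F_X+\lambda(\alpha LR)^2K^3\,(40F_X+24F_Y),
\end{align*}
where the second line uses~\eqref{eq:chi} and $\E|z|^2+4K^3R^2/N\le F_X$.
Adding the same inequality for $F_Y$ proves~\eqref{eq:diff}. By Gr\"onwall's inequality,
\[
 \E\cD_t\le(F_X+F_Y)(t)\le e^{C_*/\theta}(F_X+F_Y)(0)\le e^{C_*/\theta}\Big(\E\cD_0+4\bar K^3R^2(N_1^{-1}+N_2^{-1})\Big).
\]
This proves the theorem. \qed

\section{Proof of auxiliary results}\label{s:aux}

\subsection{Lemmata on variance and consensus}

Constant factors in the weights cancel in~\eqref{eq:cons} and~\eqref{eq:mf}. We may therefore use
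\[
 w^k=\psi(X^k,\av Y),\qquad\bar w^k=\psi(\bar X^k,\E\bar Y^1),\qquad\text{where }\ \psi=\exp\Big(\alpha\big(\max_{B_1\times B_2}\cE-\cE\big)\Big).
\]
On $B_1\times B_2$, the function $\psi$ takes values in $[1,K]$ and is $\alpha KL$-Lipschitz in each variable.
In this notation, $m=\av{wX}/\av w$ and $\bar m=\E[\bar w^1\bar X^1]/\E\bar w^1$.

\begin{proof}[Proof of Lemma~\ref{l:var}]
By Lemma~\ref{l:weight} below and~\eqref{eq:chi},
\[
 \E|A^1|^2=\Var\bar X^1+|\bar m-\E\bar X^1|^2\le K\Var\bar X^1.
\]
It\^o's formula then gives
\[
 \frac{d}{dt}\Var\bar X^1=-2\lambda\Var\bar X^1+\sigma^2\,\E\big[\phi(\bar X^1)^2|A^1|^2\big]\le-(2\lambda-\sigma^2K)\Var\bar X^1.
\]
The claim follows because $2\lambda-\sigma^2K\ge4\theta$ and $\Var\bar X^1_0\le R^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:prod}]
Lemma~\ref{l:var} gives $\E V\le a$. Since the $A^k$ are i.i.d.\ and bounded by $2R$, it also gives
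\[
 \Var V\le\frac{\E|A^1|^4}{N}\le\frac{4R^2\,\E V}{N}\le\frac{4a^2}{N}.
\]
By Young's inequality, $V\le\E V+a+(V-\E V)^2/(4a)$. Hence $VQ\le2aQ+q\,(V-\E V)^2/(4a)$, and we take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cons}]
Since $X^k-\bar m=Z^k+A^k$,
\[
 b=\Big(\frac{\av{wZ}}{\av w}-\av Z\Big)+\frac{\av{wA}}{\av w}.
\]
The first term has norm at most $\sqrt{\chi U}$, by Lemma~\ref{l:weight} for the uniform measure on the labels.
The second has norm at most $r:=|\av{wA}|$, because $\av w\ge1$.
Writing $w=\bar w+(w-\bar w)$ and using the Cauchy--Schwarz inequality, we get
\[
 r^2\le2|\av{\bar wA}|^2+2VQ,\qquad Q:=\av{|w-\bar w|^2}\le K^2.
\]
The vectors $\bar w^kA^k$ are i.i.d., and they are centered by the definition of $\bar m$.
So $\E|\av{\bar wA}|^2\le K^2\E V/N\le K^2a/N$, and Lemma~\ref{l:prod} yields
\[
 \E r^2\le4a\,\big(K^2/N+\E Q\big).
\]
Finally,
\[
 |w^k-\bar w^k|\le\alpha KL\,\big(|Z^k|+|\av{Y-\bar Y}|+|\av{\bar Y}-\E\bar Y^1|\big).
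\]
Here $|\av{Y-\bar Y}|^2\le\cD^Y$ and $\Var\av{\bar Y}\le R^2/N_2$. Thus $\E Q\le3(\alpha KL)^2(\E\cD+R^2/N_2)$.
\end{proof}

\subsection{Technical lemmata}\label{s:tech}

The next bound is a form of the classical Kantorovich inequality.

\begin{lemma}\label{l:weight}
On any probability space, let $\xi$ be a square-integrable random vector and $w$ a random variable with $1\le w\le K$. Then
\[
 \Big|\frac{\E[w\xi]}{\E w}-\E\xi\Big|^2\le\chi\Var\xi.
\]
\end{lemma}

\begin{proof}
From $(w-1)(K-w)\ge0$ and Young's inequality,
\[
 \E w^2\le(K+1)\,\E w-K\le\frac{(K+1)^2}{4K}(\E w)^2=(1+\chi)(\E w)^2.
\]
So $\Var(w/\E w)\le\chi$. The vector to be bounded equals $\E[(w/\E w-1)(\xi-\E\xi)]$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:wp}]
Let $\xi$ solve one of the equations~\eqref{eq:alg} with some consensus process $m$, and let $|\xi_0|\le R$.
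On any time interval where $|\xi|>R$ the noise vanishes, so $\frac{d}{dt}|\xi|\le\lambda_i(|m|-R)$ there. Hence
\begin{equation}\label{eq:ball}
 |\xi_t|\le R+\lambda_i\int_0^t(|m_s|-R)_+\,ds.
\end{equation}
In~\eqref{eq:cons} and~\eqref{eq:mf}, $m_t$ is a weighted mean of points obeying~\eqref{eq:ball}, so $|m_t|$ obeys the same bound.
Gr\"onwall's inequality gives $|m_t|\le R$, and then $|\xi_t|\le R$.

Now modify~\eqref{eq:cons} and~\eqref{eq:mf} by projecting every position onto its ball.
The modified consensus points lie in the balls, so by~\eqref{eq:ball} the modified equations are confined as well.
They therefore have the same solutions as the original equations.
Their coefficients are globally Lipschitz in the positions, and in the law for the $2$-Wasserstein distance, because the weights are Lipschitz, bounded, and bounded away from zero.
Ordinary and McKean--Vlasov SDEs with such coefficients and square-integrable initial data have unique strong solutions~\cite[Theorem 4.21]{CD}.
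The copies in one population solve the same SDE with deterministic coefficients from i.i.d.\ inputs, so they are i.i.d.
\end{proof}

\subsection{Dependence on the Lipschitz constant}\label{s:example}

This example supports Remark~\ref{r:print}(2) and plays no role in the proof.
Take $d_i=R=\lambda_i=\alpha=\beta=1$, $\phi_i=0$, $N_1=N_2=N$, and $\sigma_i$ small.
Let all particles start independently and uniformly on $\{-1,1\}$, with $\cD_0=0$.
Let $\cE(x,y)=f(x)g(y)$, where $f$ and $g$ are smooth, bounded by $2$, and satisfy
\[
 f(x)=x\ \text{ for }|x|\le1,\qquad g(y)=y\ \text{ for }\tfrac14\le|y|\le1,\qquad g(0)=0,\qquad g'(0)=-n^2,
\]
with $\|f'\|_\infty+\|g'\|_\infty=O(n^2)$.
The conditions of~\cite{BDEZ} hold with $L_\cE=O(n^2)$ and the other constants independent of $n$.
The printed constants contain $L_\cE$ only through one factor $L_\cE^2$ in $C_{\rm error}$, so they would give $\sup_NN\,\E\cD_1=O(n^4)$.

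Since $\cE(\cdot,0)=\cE(0,\cdot)=0$, the mean-field consensus points vanish, and $\bar X^k_t=e^{-t}X^k_0$.
Put $x_t=\av{X_t}$ and $y_t=\av{Y_t}$.
Then $X^k_t=x_t+e^{-t}(X^k_0-x_0)$, and a fraction $(1+x_0)/2$ of these particles starts at $1$. The same holds for $Y$.
So $(x_t,y_t)$ solves an ODE that does not involve $N$, is smooth in the state and in the parameters $(x_0,y_0)$, and has the zero solution when $x_0=y_0=0$.
For $t\le1$ its linearization there is
\[
 \dot x=n^2e^{-2t}y,\qquad\dot y=e^{-2t}x.
\]
With $\tau=(1-e^{-2})/2$, this gives $x_1=x_0\cosh(n\tau)+y_0\,n\sinh(n\tau)+o(|x_0|+|y_0|)$.
Now $\cD_1\ge|x_1-e^{-1}x_0|^2$, and $\sqrt N(x_0,y_0)$ converges in law to a standard Gaussian vector. By Fatou's lemma,
\[
 \liminf_{N\to\infty}N\,\E\cD_1\ge n^2\sinh^2(n\tau),
\]
which is not $O(n^4)$.

\end{document}
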